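# Stability and Near-Optimal Computation of Shapley-Fair Payoff and Model Rewards under Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the allocation scheme of Nguyen, Low, and Jaillet, which trades off payoff against model rewards in collaborative *machine learning* (ML) when parties have budgets. After repairing one of its defining properties, we strengthen their uniqueness result to a quantitative one. For every monotone value function on $n$ parties, the model rewards are $O(n)$-Lipschitz in the budgets in the $\ell_1$ norm, and this order is optimal. We then compute all model and payoff rewards to accuracy $\epsilon$ from $\tilde O(n/\epsilon^2)$ model trainings, although the scheme is defined by $n(n-1)$ conditional Shapley values. A lower bound of $\Omega(n/\epsilon^2)$ holds for every inverse-polynomial $\epsilon$. Neither upper bound needs submodularity or involves a condition number. Both rest on a structural fact: the conditional Shapley values of a single value function cannot trap money in two separate groups of parties.

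## 1 Introduction

Parties that pool their datasets can train a better model than any of them can alone. Since the datasets are not equally useful, the parties need a fair rule for deciding who receives which model and who pays whom. When there is no external buyer, existing works fall into 2 groups.

In the first group, all parties solve the same ML problem. Differences in contribution are compensated with money [12] or with models of different quality [14]. Nguyen, Low, and Jaillet [11] allow both. Their main result [11, Lemma 4.1] states that a list of fairness properties determines a unique allocation under budget constraints. This allocation solves a *linear program* (LP) whose coefficients are conditional Shapley values.

In the second group, parties have individual utilities and exchange data. The work of [3] approximates the welfare of balanced exchanges, and that of [2] proves that reciprocal and core-stable exchanges exist. Approximate exchanges of the latter kind can be found in polynomial time for cross-monotone shares, while finding them is PPAD-hard for supermodular utilities [1]. These solution concepts differ from the one studied here. Moreover, their algorithms bound the violation of the balance constraints, and not the distance to an exact solution.

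The result of [11] leaves 2 problems open. **First**, uniqueness does not say how much the allocation moves when the input changes. The LP is an instance of the clearing problem of Eisenberg and Noe [8]. Known sensitivity formulas for that problem [9, 10] involve a matrix inverse, which can be arbitrarily large with only 3 nodes (Remark 4.5). **Second**, the coefficients of the LP depend on exponentially many trained models. Estimating them is suggested in [11, Remark 3.9], but with no guarantee on the resulting allocation. In this work, we resolve both problems for all monotone value functions.

In Sec. 3, we view a payment as one step of a Markov chain and prove that this chain cannot have two disjoint traps (Lemma 3.2). This is the main new ingredient. The Markov chain viewpoint itself appears in [3, Example 4] and [15].

In Sec. 4, we show that the budget efficiency property, as worded in [11], can be unsatisfiable. The repair, and the resulting uniqueness argument, follow [8]. We then prove the sharp stability bound (Theorem 4.2).

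In Sec. 5, we give an algorithm that uses a near-linear number of model trainings, and a nearly matching lower bound (Theorems 5.1 and 5.2). The algorithm passes coins between parties, as in decentralized clearing [6], but it samples each recipient. Its analysis uses the least action principle for abelian processes [4, 7].

## 2 Background

Let $\mathcal N\triangleq\{1,\dots,n\}$ with $n\ge2$. The *value function* $v$ is monotone, with $v(\emptyset)=0$ and $v(\mathcal N)>0$. One *evaluation* of $v$ corresponds to training one model. The *conditional Shapley value* $\varphi_{k|i}$ of [11] is the expected marginal contribution of party $k\ne i$ in a uniformly random permutation that starts with $i$.

The *deficit* of party $i$ is $d_i\triangleq v(\mathcal N)-v(i)=\sum_{k\neq i}\varphi_{k|i}$. A party with $d_i=0$ is *omnipotent*. Let $P_{ik}\triangleq\varphi_{k|i}/d_i$ for $k\ne i$ and $d_i>0$, and let all other entries of $P$ be $0$. The *chain* is the Markov chain with transition matrix $P$, stopped at omnipotent parties. Vectors are row vectors, $P_i$ is row $i$ of $P$, and $z(A)\triangleq\sum_{i\in A}z_i$.

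The feasibility, individual rationality, and marginal contribution consistency properties of [11] leave one parameter $\lambda_i\in[0,1]$ per party [11, Lemmas G.1 and G.2]. Party $i$ receives a model of value $v(i)+\lambda_id_i$ and pays $\lambda_i\varphi_{k|i}$ to party $k$. We call $x_i\triangleq\lambda_id_i$ its *gain*. The payoff reward vector is then $p=xP-x$. Given budgets $b\ge0$, the LP of [11] is

$$\text{maximize }\ x(\mathcal N)\qquad\text{subject to }\ 0\le x\le d,\quad x\le b+xP. \tag{P}$$

Replacing $b_i$ by $\min(b_i,d_i)$ does not change the solutions considered below, so we assume $b\le d$. Constants hidden in $O(\cdot)$ are absolute.

## 3 Payoff Flows of a Common Value Function

### 3.1 Pivots

Given a *level* $u\in(0,v(\mathcal N))$, a coalition is *winning* if its value is at least $v(\mathcal N)-u$. As in [13], the *pivot* of a permutation is the party whose arrival first makes the prefix winning. For $u<d_i$, let $P_i^u$ be the law of the pivot of a uniform permutation that starts with $i$. For $u\ge d_i$, let $P_i^u\triangleq0$. The levels at which a party is the pivot form an interval whose length is its marginal contribution. Hence,

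$$d_iP_{ik}=\int P_i^u(k)\,du. \tag{1}$$

A set $A$ is *met* if one of its members is the pivot or precedes the pivot. Let $q(A,u)$ be the probability that $A$ is met in a uniform permutation of $\mathcal N$. Let $D(r)\triangleq\{k: d_k\le r\}$. The following lemma is proven in App. A.

**Lemma 3.1.** *For all parties $i$ and levels $u$:*

1. *$P_i^u(A)\le q(A,u)$, and $q(A,u)$ is nonincreasing in $u$.*
2. *If $k\in D(u)$, then $P_i^u(k)\ge P_i^u(l)$ for every $l$.*
3. *For $A\neq\emptyset$, the probability that the pivot of a uniform permutation lies in $E$ and is preceded by a member of $A$ is at most $3\big(|A|^{-1}\sum_{l\in A}P_l^u(E)\big)^{1/2}$.*

For $z\ge0$ vanishing on omnipotent parties, we define a measure $m_z$ on triples $(u,k,u')$. The pair $(u,k)$ has density $\sum_i(z_i/d_i)P_i^u(k)$, and given this pair, $u'$ is uniform on $[0,d_k]$. Thus, $u$ is the level of a payment, $k$ is its recipient, and $u'$ is the level at which $k$ would pass it on. We have

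$$m_z(k=l)=(zP)_l,\qquad m_z(u\ge r)=\sum_{i:\,d_i>r}z_i(1-r/d_i).$$

Lemma 3.1(2) then gives

$$m_z(u\ge r,\ k=l)\ \ge\ z(\mathcal N)/n-r\qquad\text{if }z\le d\text{ and } l\in D(r). \tag{2}$$

### 3.2 Pockets

Informally, a pocket is a group within which a unit of money moves while very little leaves. For $\tau>0$, a set $W$ is a *$(\tau,\ell)$-pocket* if there are vectors $0\le z\le\bar z$, supported on the non-omnipotent members of $W$, with the following 4 properties.

**Small leak.** $(\bar zP)(\mathcal N\setminus W)\le\ell$.

**Respending.** $z$ is supported on $W\setminus D(2\tau)$, and $z_k\ge(zP)_k$ on this set.

**Partial respending.** $\bar z_k\ge\min(1,(zP)_k)$ for all $k\in W\setminus D(\tau/2)$.

**Unit size.** Either $z_j\ge1$ for some $j$, or $m_z(d_k\le2\tau\le u)\ge1$.

The next lemma is proven in App. B.

**Lemma 3.2.** *There is an absolute constant $\ell_0\in(0,1)$ such that, for every $v$ and $\tau$, any two $(\tau,\ell_0)$-pockets intersect.*

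*Remark* 3.3 (Excursions). Suppose that $j\in W$, that $W\cap D(2\tau)=\emptyset$, and that every member of $W$ can reach $j$. If the chain started at $j$ leaves $W$ before returning to $j$ with probability at most $\ell$, then $W$ is a $(\tau,\ell)$-pocket. Indeed, let $z=\bar z$ count the expected visits before the chain returns or leaves. This vector is finite, $z_j=1\ge(zP)_j$, and $z_k=(zP)_k$ on $W\setminus j$. Its leak is the probability of leaving.

For $j\ne k$, let $1-e(j,k)$ be the probability that the chain started at $j$ returns to $j$ without first visiting $k$. Let $c_0\triangleq\ell_0/2$. The following corollary is proven in App. C.

**Corollary 3.4.** *For all $j\neq k$, $\max(e(j,k),e(k,j))\ge c_0$. In particular, if no party is omnipotent, the chain has exactly one recurrent class.*

## 4 Parties with Budget Constraints

*Remark* 4.1. The budget efficiency property of [11] grants the optimal model to every party that could afford it at the *unadjusted* payoffs. This can be impossible. Let $v$ be additive with weights $(1,2,3)$, and let $b=0$. The unadjusted payoffs are $(-3,0,3)$, which forces $\lambda_2=\lambda_3=1$. The adjusted payoffs are nonnegative and sum to $0$, so they all vanish. However, those of parties $1$ and $3$ are $2-5\lambda_1$ and $3\lambda_1$.

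We therefore judge affordability at the adjusted payoffs. We also require weak efficiency, which is needed to exclude $x=0$ when $b=0$.

**Budget efficiency.** Every party respects its budget, and it either receives the optimal model or exhausts its budget. That is, $x=\min(d,\,b+xP)$.

**Weak efficiency.** Some party $i$ has $x_i=d_i$.

**Theorem 4.2.** *Let $v$ be any monotone value function.*

*(a) Exactly one gain vector $x(b)\ge 0$ satisfies budget efficiency and weak efficiency. It is the coordinatewise greatest feasible point of (P).*

*(b) There is an absolute constant $C$ such that, for all budgets $b$ and $b'$,*

$$\|x(b)-x(b')\|_1\le Cn\,\|b-b'\|_1 .$$

*For every $n$, there is an instance in which the ratio of these two norms is $n/2$.*

Part (a) is proven in App. D and part (b) in App. F. To explain part (b), write

$$x\triangleq x(b),\qquad t\triangleq b+xP,\qquad B\triangleq b(\mathcal N),\qquad \xi\triangleq x(\mathcal N)/n .$$

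Here $t_k$ is the money available to party $k$, and $\xi$ is the average gain. The vector $t-x$ is nonnegative and sums to $B$. Together with (2), this gives

$$\xi-d_k\le t_k\le d_k+B\qquad\text{for all }k. \tag{3}$$

Let $\sigma\in[0,1]^n$ vanish on omnipotent parties. A *$\sigma$-coin* that arrives at party $k$ is spent with probability $\sigma_k$, in which case it moves according to $P_k$. Otherwise it is kept forever. Let $G_\sigma(k,j)$ be its expected number of arrivals at $j$ when it starts at $k$, counting the start as an arrival. Then $G_\sigma$ is nondecreasing in $\sigma$, and $G_\sigma(k,j)\le G_\sigma(j)\triangleq G_\sigma(j,j)$. The following lemma, proven in App. E, bounds how often money returns to a party.

**Lemma 4.3.** *Suppose $\xi>0$, and define $\sigma$ as follows.*

- ***Case I** ($B\ge\xi/2$). Let $\sigma_k=\min(1,d_k/t_k)$ if $d_k>0$, and $\sigma_k=0$ otherwise.*
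- ***Case II** ($B<\xi/2$). By (3), all deficits exceed $\xi/4$. Choose a party $o$ with $x_o(0)=d_o$. Let $\sigma_o=0$, and $\sigma_k=1$ for $k\ne o$.*

*Then $G_\sigma(j)=O(1+x_j/\xi)$ for every $j$. Consequently, $\sum_jG_\sigma(j)=O(n)$.*

Stability in the budgets also gives stability in the value function (App. F).

**Corollary 4.4.** *If two monotone value functions differ by at most $\alpha$ on every coalition, then their gain vectors under the same budgets differ by $O(n^3\alpha)$ in the $\ell_1$ norm.*

*Remark* 4.5. No bound like Theorem 4.2(b) holds for general clearing networks. Take $d=(1,1,0)$, $P_{12}=1$, $P_{21}=1-\alpha$, and $P_{23}=\alpha$. Raising $b$ from $0$ to $(\alpha,0,0)$ moves the solution from $0$ to $(1,1,0)$, however small $\alpha>0$ is.

## 5 Computing the Rewards from Few Model Trainings

**Theorem 5.1.** *For $\epsilon,\delta\in(0,1/2)$, there is a randomized algorithm that makes $O(n\epsilon^{-2}\log^2n\,\log(n/\delta))$ evaluations of $v$ and has the following guarantee. For every monotone $v$ and all budgets, with probability at least $1-\delta$, it returns $\hat x$ and $\hat p$ such that*

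$$|\hat x_i-x_i|\le\epsilon(x_i+\xi),\qquad|\hat p_i-p_i|\le\epsilon(|p_i|+x_i+\xi)\qquad\text{for all }i.$$

*Moreover, the following hold exactly: $0\le\hat x\le d$, $\hat p(\mathcal N)=0$, and $\hat p\ge-b$; every party has $\hat x_i=d_i$ or $\hat p_i=-b_i$; and some party has $\hat x_i=d_i$.*

In particular, every model reward is within $2\epsilon v(\mathcal N)$ of the fair one. The algorithm first computes $d$ from $n+1$ evaluations. For a large absolute constant $\Gamma$, it sets

$$\rho\triangleq\epsilon/\Gamma^3,\qquad L\triangleq\Gamma\log(n/\delta),\qquad T\triangleq nL/\rho^2,\qquad n_0\triangleq\lceil\Gamma L/\rho\rceil .$$

**Sampling a recipient.** Draw $u$ uniformly from $(0,d_i)$ and a uniform permutation that starts with $i$. By (1), the pivot has law $P_i$. By monotonicity, binary search finds it with $O(\log n)$ evaluations.

**One round with coin value $h$.** Round each $d_i/h$ and $b_i/h$ to an adjacent integer, independently and without bias. The results are the *capacity* $\kappa_i$ and the initial number of coins of party $i$. Give party $1$ another $n_0$ *spare* coins. While some party $i$ holds a coin and has spent fewer than $\kappa_i$ coins, it makes a *move*: it passes one coin to a fresh sample from $P_i$. At the end, let $N_i$ be the number of coins that party $i$ has spent, and let $S_i$ be the number it holds.

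**Choosing $h$.** Let $Q\triangleq2\min_id_i+B$. If $Q=0$, return $\hat x=\hat p=0$. Otherwise, start with $h=nQ/T$, and rerun with $h$ halved until a round makes at least $T$ moves.

**Output.** Using the last round, let $\hat x_i=d_i$ if $N_i=\kappa_i$ or $b_i=d_i$, and let $\hat x_i=hN_i$ otherwise. Let $\hat p_i=BS_i/S(\mathcal N)-b_i$.

The analysis is in App. G. The following lower bound is proven in App. H.

**Theorem 5.2.** *Let $3\le k\le n/2$, $\epsilon\le1/80$, and $\binom{n-2}{k-2}\ge10\epsilon^{-2}\ln n$. Suppose that, for $b=0$ and every monotone $\{0,1\}$-valued $v$, an algorithm achieves $\|\hat x-x\|_\infty\le2\epsilon$ with probability at least $2/3$. Then it makes $\Omega(n/(k\epsilon^2))$ evaluations in the worst case.*

If $\epsilon\ge n^{-a}$ for a fixed $a$, then $k=\lceil2a\rceil+3$ is admissible for large $n$. Hence, Theorem 5.1 is optimal up to logarithmic factors in this range.

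## 6 Conclusion

With a repaired notion of budget efficiency, the Shapley-fair trade-off between payoff and model rewards is unique, and its worst-case sensitivity to the budgets is $\Theta(n)$. Approximating it to inverse-polynomial accuracy $\epsilon$ takes $\tilde\Theta(n/\epsilon^2)$ model trainings. The algorithm assumes exact evaluations of a monotone value function, and our absolute constants are large. We have not determined the optimal logarithmic factors in Theorem 5.1 or the optimal exponent in Corollary 4.4.

## References

[1] H. Akrami and B. R. Chaudhury. The complexity of fair and stable data exchange. arXiv:2611.27438, 2026.

[2] H. Akrami, B. R. Chaudhury, J. Garg, and A. Murhekar. On the theoretical foundations of data exchange economies. In *Proc. EC*, 2025.

[3] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.

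[4] B. Bond and L. Levine. Abelian networks I: Foundations and examples. *SIAM J. Discrete Math.*, 2016.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford Univ. Press, 2013.

[6] P. Csóka and P. J.-J. Herings. Decentralized clearing in financial networks. *Management Science*, 2018.

[7] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 1991.

[8] L. Eisenberg and T. H. Noe. Systemic risk in financial systems. *Management Science*, 2001.

[9] Z. Feinstein, W. Pang, B. Rudloff, E. Schaanning, S. Sturm, and M. Wildman. Sensitivity of the Eisenberg–Noe clearing vector to individual interbank liabilities. *SIAM J. Financial Math.*, 2018.

[10] M. Liu and J. Staum. Sensitivity analysis of the Eisenberg–Noe model of contagion. *Oper. Res. Lett.*, 2010.

[11] Q. P. Nguyen, B. K. H. Low, and P. Jaillet. Trade-off between payoff and model rewards in Shapley-fair collaborative machine learning. In *Proc. NeurIPS*, 2022.

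[12] O. Ohrimenko, S. Tople, and S. Tschiatschek. Collaborative machine learning markets with data-replication-robust payments. arXiv:1911.09052, 2019.

[13] L. S. Shapley and M. Shubik. A method for evaluating the distribution of power in a committee system. *Amer. Polit. Sci. Rev.*, 1954.

[14] R. H. L. Sim, Y. Zhang, M. C. Chan, and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. In *Proc. ICML*, 2020.

[15] I. M. Sonin and K. Sonin. Banks as tanks: A continuous-time model of financial clearing. arXiv:1705.05943, 2017.

## A Proof of Lemma 3.1

(1) Let $u<d_i$, and move $i$ to the front of a uniform permutation. The new pivot has law $P_i^u$, and it lies in the original prefix that ends at the old pivot. This gives the inequality. Raising $u$ can only move the pivot earlier, which gives the monotonicity.

(2) If $l\ne k$ is the pivot, then $k$ comes after $l$, because $k$ wins alone. Swapping $k$ and $l$ makes $k$ the pivot. This map is injective and keeps $i$ in front.

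(3) Let $S$ be the set of parties preceding the pivot. Its members all have deficits above $u$. For $l\in S$, conditioning on $l$ being first multiplies the probability of a given pair ($S$, pivot) by $n/|S|$. Therefore,

$$\alpha\triangleq\frac1{|A|}\sum_{l\in A}P_l^u(E)=\mathbb E\Big[\frac{n|S\cap A|}{|A||S|};\ S\neq\emptyset,\ \text{pivot}\in E\Big].$$

Let $Y_s$ be the number of members of $A$ among the first $s$ parties, and let $M_s\triangleq(s+1)/(Y_s+1)$. Deleting a uniform member of the prefix shows that

$$\mathbb E[M_{s-1}\mid Y_s,\dots,Y_n]\le1+\frac{s-Y_s}{Y_s+1}=M_s .$$

So $M_n,M_{n-1},\dots,M_1$ is a nonnegative supermartingale with $M_n\le n/|A|$. By the maximal inequality, outside an event of probability at most $\theta$, we have $M_s\le n/(\theta|A|)$ for all $s$. In that case, the ratio in the expectation is at least $\theta/2$ whenever $S\cap A\ne\emptyset$. The probability in question is thus at most $\theta+2\alpha/\theta$ for every $\theta>0$. Optimizing $\theta$ gives at most $3\sqrt\alpha$. $\square$

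## B Proof of Lemma 3.2

If a pocket exists, then $2\tau<v(\mathcal N)$. Put $c\triangleq1/50$ and $K\triangleq400$. Let $\omega$ be the least $u\ge\tau$ with $q(D(Ku),u)\ge c$. It exists because this expression is a right-continuous step function of $u$ that equals $1$ at $\max(\tau,v(\mathcal N)/K)$.

Draw a uniform permutation and an independent uniform level in $(\omega/2,\omega)$. Let $\mathcal M$ be the event that $D(K\omega)$ is met, so $\Pr(\mathcal M)\ge c$. This experiment depends only on $v$ and $\tau$. We show that, for small $\ell>0$, every $(\tau,\ell)$-pocket $W$ satisfies

$$\Pr(\mathcal M,\ \text{pivot}\notin W)=O(\ell^{1/4}). \tag{4}$$

Two disjoint pockets would then give $c=O(\ell^{1/4})$, which proves the lemma.

Fix a pocket and write $m\triangleq m_z$. Define

$$\mathrm{Up}(r)\triangleq m(u<r\le u'),\qquad\mathrm{Down}(r)\triangleq m(u'<r\le u),\qquad F(r)\triangleq m(d_k\le r\le u).$$

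Note that $F(r)\le\mathrm{Down}(r)$. For $r\ge2\tau$, respending and the small leak give $m(u'\ge r)\le m(u\ge r)+\ell$. Equivalently,

$$\mathrm{Up}(r)\le\mathrm{Down}(r)+\ell. \tag{5}$$

### B.1 The Flow Reaches Level $\omega$

**Lemma B.1.** *$\eta\triangleq\ell+\mathrm{Down}(K\omega)+m(\omega\le u<K\omega)$ is at least $1/72$.*

*Proof.* Throughout, $r\in[2\tau,K\omega]$. Let $J\triangleq\eta+\sup_r\mathrm{Down}(r)$, which is finite. We show that $J\le8\eta$ and $J\ge1/9$.

Given a level $u\in[\tau,\omega)$, Lemma 3.1(1) and the choice of $\omega$ show that $d_k\le Ku$ has conditional probability at most $c$. Hence,

$$\text{given }u\in[\tau,\omega),\text{ the event }u'<8u\text{ has conditional probability at most }c+8/K=2c. \tag{6}$$

By (5) and (6),

$$m\big(\max(\tau,r/8)\le u<r\big)\le2\,\mathrm{Up}(r)+m(\omega\le u<K\omega)\le2J. \tag{7}$$

**Step 1:** $F(r)\le(1/8+8c)J+2\eta$.

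We may assume $D(r)\ne\emptyset$. Let $r'$ be the least number in $[r,K\omega]$ with $|D(r')|\ge8|D(r)|$. If there is none, let $r'=K\omega$.

In the former case, levels $u\ge r'$ contribute at most $F(r')/8\le J/8$ to $F(r)$, since all members of $D(r')$ receive equal mass at these levels by Lemma 3.1(2). In the latter case, they contribute at most $\eta$. Levels in $[\omega,K\omega)$ contribute at most $\eta$.

The remaining levels have total mass $Y\triangleq m(r\le u<\min(r',\omega))$, and they contribute at most $cY$. Fewer than $8|D(r)|$ parties have $d_k<r'$. By Lemma 3.1(2), these parties receive at most $8cY\le Y/2$ of this mass. Thus,

$$Y/2\le m(r\le u<r'\le d_k).$$

On the right, levels $u\ge r'/2$ contribute at most $2J$ by (7). Levels $u<r'/2$ occur only if $r'/2>2\tau$, and they contribute at most $2\,\mathrm{Up}(r'/2)\le2J$. So $Y\le8J$, and Step 1 follows.

**Step 2:** $J\le8\eta$.

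If $r\ge\omega$, then $\mathrm{Down}(r)\le\eta$. Otherwise $8r<K\omega$, and we split $\mathrm{Down}(r)$ into 3 parts.

- Levels in $[r,8r)$ contribute at most $4cJ+\eta$, by (6) and (7).
- Levels $u\ge8r$ with $d_k\le8r$ contribute at most $F(8r)$.
- Levels $u\ge8r$ with $d_k>8r$ contribute at most $\mathrm{Down}(8r)/8$, because $u'$ is uniform on $[0,d_k]$.

By Step 1, the total is at most $(1/4+12c)J+3\eta\le J/2+3\eta$. Hence, $J\le J/2+4\eta$.

**Step 3:** $J\ge1/9$.

If $F(2\tau)\ge1$, we are done. Otherwise, unit size gives a party $j$ with $z_j\ge1$, and $d_j>2\tau$. If $d_j\le K\omega$, then (7) with $r=d_j$ gives $1/2\le2J$.

Suppose $d_j>K\omega$. We split the mass $(zP)_j$ received by $j$ into 3 parts.

- The part with $u\ge K\omega$ is at most $F(K\omega)\le J$, by Lemma 3.1(2) and $D(K\omega)\ne\emptyset$.
- The part with $u<K\omega\le u'$ is at most $\mathrm{Up}(K\omega)\le J$.
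- The part with $u'<K\omega$ is at most $z_jK\omega/d_j\le2m(\omega\le u<K\omega)\le2J$.

So $(zP)_j\le4J$. On the other hand, $z$ and $zP$ have the same total mass. Summing $z_k-(zP)_k\ge0$ over $W\setminus D(2\tau)$ therefore gives

$$z_j-(zP)_j\le\ell+F(2\tau)+m(u<2\tau)\le5J .$$

Here $m(u<2\tau)=2m(\tau\le u<2\tau)\le4J$, by the support of $z$ and (7). Thus, $1\le9J$. $\square$

### B.2 Proof of (4)

Let $A$ be the set of $i\in W$ for which the average of $P_i^u(\mathcal N\setminus W)$ over $u\in(\omega/2,\omega)$ is at most $\sqrt\ell$. By Lemma 3.1(3) and Jensen's inequality,

$$\Pr(A\text{ is met},\ \text{pivot}\notin W)\le3\ell^{1/4}.$$

It remains to show that $\Pr(\mathcal M,\ A\text{ is not met})=O(\ell^{1/4})$.

Each $k\in W\setminus A$ has $d_k>\omega/2\ge\tau/2$. By (1), it contributes at least $(\bar z_k/d_k)(\omega/2)\sqrt\ell$ to the leak. Hence,

$$\sum_{k\in W\setminus A}\bar z_k\,\omega/d_k\le2\sqrt\ell .$$

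Each such $k$ also satisfies $(zP)_k\le\bar z_k$. If $d_k>2\tau$, this is respending. Otherwise $\bar z_k\le4\sqrt\ell<1$, and it follows from partial respending. Therefore,

$$m(k\notin A,\ u'<K\omega)\le\ell+2K\sqrt\ell. \tag{8}$$

**Case 1:** $\mathrm{Down}(K\omega)\ge\ell^{1/4}$. Let $\mu_l\triangleq m(k=l,\ u'<K\omega\le u)$. By Lemma 3.1(2), $\mu$ attains its maximum at every member of $D(K\omega)$. By (8), $\mu(\mathcal N\setminus A)=O(\sqrt\ell)$, so $\mu(A)\ge\ell^{1/4}/2$. Thus,

$$\frac{|D(K\omega)\setminus A|}{|A|}\le\frac{\mu(\mathcal N\setminus A)}{\mu(A)}=O(\ell^{1/4}).$$

If $\mathcal M$ occurs and $A$ is not met, then the first member of $A\cup D(K\omega)$ in the permutation lies outside $A$. The last display bounds the probability of this event.

**Case 2:** $\mathrm{Down}(K\omega)<\ell^{1/4}$. For small $\ell$, Lemma B.1 gives $m(\omega\le u<K\omega)\ge1/144$. By (5) and (8),

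$$m(k\notin A,\ u<K\omega)\le\mathrm{Up}(K\omega)+O(\sqrt\ell)=O(\ell^{1/4}).$$

So there are a party $i$ and a level $u\ge\omega$ with $P_i^u(A)\ge1-O(\ell^{1/4})$. By Lemma 3.1(1), $A$ is met with probability $1-O(\ell^{1/4})$ at every level below $\omega$. $\square$

## C Proof of Corollary 3.4

Suppose both quantities are below $\ell_0/2$. Then $d_j,d_k>0$. Let $W_j$ be the set of parties from which the chain reaches $j$ before $k$ with probability greater than $1/2$, and define $W_k$ symmetrically. These sets are disjoint, contain $j$ and $k$ respectively, and contain no omnipotent party.

The chain started at $j$ leaves $W_j$ before returning with probability at most $2e(j,k)$, and likewise for $k$. Choose $2\tau$ below every positive deficit. By Remark 3.3, both sets are $(\tau,\ell_0)$-pockets, which contradicts Lemma 3.2.

Finally, parties $j,k$ in different recurrent classes would have $e(j,k)=e(k,j)=0$. $\square$

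## D Proof of Theorem 4.2(a)

**Existence.** The feasible set of (P) is compact, contains $0$, and is closed under coordinatewise maxima. So it has a greatest element $x$, which is nondecreasing in $b$. The vector $\min(d,b+xP)\ge x$ is also feasible, so it equals $x$. If $x_i<d_i$ for all $i$, then $P$ is stochastic, and adding a small multiple of a stationary distribution preserves feasibility. This is impossible, so weak efficiency holds.

**Uniqueness.** Let $x'$ satisfy both properties, and put $w\triangleq x-x'\ge0$. Budget efficiency gives $w\le wP$. Both sides have the same sum, so $w=wP$.

If some party $a$ is omnipotent, Lemma 3.1(2) gives $0=(wP)_a\ge w(\mathcal N)/n$, so $w=0$.

Otherwise, suppose $w\ne0$. By Corollary 3.4, the support of $w$ is the unique recurrent class $R$. For $k\in R$, we have $x'_k<d_k$ and hence $x'_k=b_k+(x'P)_k$. Summing over $R$ shows that no flow of $x'$ enters $R$ from outside. The support of $x'$ is closed under transitions of the chain, and every party can reach $R$. So $x'$ vanishes outside $R$. Then $x'_k<d_k$ for all $k$, which contradicts weak efficiency. $\square$

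## E Proof of Lemma 4.3

### E.1 Case II

We have $G_\sigma(o)=1$, and $G_\sigma(j)=1/e(j,o)$ for $j\ne o$. By Corollary 3.4, we may assume $e(o,j)\ge c_0$. The vector $x(0)$ is stationary for $P$ and positive at $o$. So $o$ is recurrent, and $e(o,j)$ is the probability of visiting $j$ before returning to $o$. Iterating $x(0)=d_oP_o+x(0)\,\mathrm{diag}(\sigma)P$ gives

$$x_j\ge x_j(0)\ge d_o\,e(o,j)\,G_\sigma(j)\ge(c_0\xi/4)\,G_\sigma(j).$$

### E.2 Case I

Here $t=b+t\,\mathrm{diag}(\sigma)P$, so $bG_\sigma\le t$. We first note that every coin is eventually kept. If an omnipotent party exists, this follows from Lemma 3.1(2). Otherwise all $\sigma_k$ are positive, so a coin can reach the recurrent class from anywhere. Since $B>0$ and $bG_\sigma$ is finite, some party in that class has $\sigma_k<1$.

It follows that $t=bG_\sigma$. Thus, $t$ and $x$ count the arrivals and the spending of a mass $B$ of $\sigma$-coins started according to $b$.

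Put $e_k\triangleq1/G_\sigma(k)$, the probability that a coin at $k$ never returns. Suppose, for a small absolute constant $\gamma$, that some $j$ has $e_j(1+x_j/\xi)<\gamma$. We construct two disjoint pockets with $\tau\triangleq\xi/8$. Let $f(k)$ be the probability that a coin started at $k$ visits $j$, and let $W\triangleq\{k:f(k)>1/2\}$.

**The first pocket.** We have $\sigma_j\ge1-e_j>1/2$. By (3), members of $D(2\tau)$ have $\sigma_k\le1/3$, so they lie outside $W$. Couple a coin with the chain started at $j$. If the chain leaves $W$ before returning, the coin fails to return with conditional probability at least $1/2$. By Remark 3.3, $W$ is a $(\tau,2\gamma)$-pocket.

**Few coins enter $W$.** The mass of coins that visit $j$ is $t_je_j\le2x_je_j\le2\gamma\xi$. So the mass $M$ of coins that ever visit $W$ is at most $4\gamma\xi$.

Next, every $k\notin W$ has $e_k\ge c_0/4$. To see this, suppose $e_k<c_0/4$ with $k\neq j$, and take $\gamma<c_0/4$. Let $\alpha$ be the probability that a coin at $j$ reaches $k$ before returning. Let $\beta$ be the same probability with $j$ and $k$ exchanged. Since $e(j,k)\le\alpha+e_j$ and $e(k,j)\le\beta+e_k$, Corollary 3.4 gives $\max(\alpha,\beta)\ge3c_0/4$. By the Markov property,

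$$\alpha(1-f(k))\le e_j,\qquad 1-f(k)\le e_k+(1-\beta)(1-f(k)).$$

In either case $1-f(k)\le1/3$, so $k\in W$.

For $k\notin W$, let $t'_k$ count the arrivals of coins that have not yet visited $W$, and let $x'_k\triangleq\sigma_kt'_k$. Put $x'=0$ on $W$. For small $\gamma$, the preceding bounds give, for all $k\notin W$,

$$t'_k=b_k+(x'P)_k,\qquad0\le t_k-t'_k\le4M/c_0\le\xi/32. \tag{9}$$

Also, $(x'P)(W)\le M$.

**The second pocket.** Let $\bar z\triangleq32x'/\xi$. Its leak from $\mathcal N\setminus W$ is at most $128\gamma$. Consider $k\notin W$ with $d_k>\tau/2=\xi/16$. If $\sigma_k=1$, then $\bar z_k\ge(\bar zP)_k$. If $\sigma_k<1$, then $x_k=d_k$, and (9) gives $\bar z_k\ge1$. In both cases,

$$\bar z_k\ge\min(1,(\bar zP)_k). \tag{10}$$

So partial respending holds for every $z\le\bar z$. Let $V\triangleq\mathcal N\setminus(W\cup D(2\tau))$. If $V$ contains a recurrent class, that class is already a second pocket by Remark 3.3. Assume it does not.

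*Suppose $\bar z_l\ge1$ for some $l\in V$.* Let $g$ count the expected visits of the chain started at $l$ before it leaves $V$, and let $z\triangleq g/\max_kg_k$. Respending and unit size hold. To check $z\le\bar z$, let $z^{(s)}$ be the part of $z$ due to the first $s$ steps, and use induction on $s$. At $l$, we have $z^{(s)}_l\le1\le\bar z_l$. At any other $k\in V$, (10) gives

$$z^{(s+1)}_k=(z^{(s)}P)_k\le\min(1,(\bar zP)_k)\le\bar z_k .$$

*Suppose $\bar z_k<1$ on $V$.* Then $\sigma_k=1$ on $V$, so the restriction $z$ of $\bar z$ to $V$ satisfies respending. Since $M<B$, some coins are kept without visiting $W$. Hence, there is a party $a\in D(2\tau)$. By (2), $m_x(u\ge2\tau,\ k=a)\ge3\xi/4$. By (9), at most $\xi/32$ of this mass comes from $x-x'$. None of it is paid by members of $D(2\tau)$. So $m_z(u\ge2\tau,\ k=a)\ge1$, which is unit size.

In both cases, $\mathcal N\setminus W$ is a $(\tau,128\gamma)$-pocket. For small $\gamma$, this contradicts Lemma 3.2. $\square$

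## F Proof of Theorem 4.2(b) and Corollary 4.4

**Upper bound.** If $\xi>0$, take $\sigma$ from Lemma 4.3. If $\xi=0$, weak efficiency gives an omnipotent party $a$, and we let $\sigma_k=1$ whenever $d_k>0$. Since $P_{ij}\le P_{ia}$ and a coin arrives at $a$ at most once, $G_\sigma(j)\le2$ in this case.

In all cases, $\sum_jG_\sigma(j)=O(n)$, and $\sigma_k=1$ whenever $x_k<d_k$. The vector $w\triangleq(x(b')-x(b))_+$ vanishes where $x_k=d_k$. So budget efficiency gives

$$w\le(b'-b)_++w\,\mathrm{diag}(\sigma)P .$$

Iterating yields $w\le(b'-b)_+G_\sigma$, and hence $\|w\|_1=O(n)\|(b'-b)_+\|_1$. Exchange $b$ and $b'$ and add the two bounds.

**Tightness.** Let $v$ be additive with weights $(2,1,\dots,1)$, and let $b=(0,\beta,\dots,\beta)$ with $\beta\in[0,1]$. Both properties hold for $\lambda_1=1$ and $\lambda_i=(1+\beta)/2$, $i\ge2$. Since $d_i=n$ for $i\ge2$, we get $\|x(b)-x(0)\|_1=(n/2)\|b\|_1$.

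**Corollary 4.4.** Let $x'_i=\lambda'_id'_i$ be the gains under the second value function. Deficits and conditional Shapley values differ by at most $2\alpha$ between the two functions. So $(\lambda'_id_i)_i$ is feasible for the first function once each budget is raised by $2n\alpha$. Hence, $x'\le x(b+2n\alpha\mathbf 1)+2\alpha\mathbf 1$. Part (b) gives $\|(x'-x)_+\|_1=O(n^3\alpha)$, and the other direction is symmetric. $\square$

## G Proof of Theorem 5.1

Let $X\triangleq n\xi$. By (3), $\xi\le Q$. By $x\ge b$ and weak efficiency, $X\ge Q/3$. So the output is exact if $Q=0$. Otherwise $\xi>0$, and the first round has $X/h\in[T/(3n),T]$. Call $h$ *calibrated* if $X/h\in[T/4,4T]$, in which case $hL=\Theta(\rho^2\xi)$. Until the final count of evaluations, hidden constants do not depend on $\Gamma$.

### G.1 Comparison and Concentration

Fix a round. Sample in advance an infinite list of independent recipients for each non-omnipotent party. For a vector $N'$ of spending counts, let $I_k(N')$ be the initial number of coins of party $k$ plus the number it receives when each $i$ uses the first $N'_i$ entries of its list. The map $I$ is monotone, and the final counts satisfy $N=\min(\kappa,I(N))$.

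**Lemma G.1.**

*(a) If $N'\ge\min(\kappa,I(N'))$, then $N\le N'$.*

*(b) Consider a finite sequence of moves with counts $N'\le\kappa$. Suppose that parties in a set $H$ may spend on credit, while all others spend only coins they hold. If $I_k(N')>N'_k$ for all $k\in H$, then $N'\le N$.*

*Proof.* (a) Suppose the current counts satisfy $N''\le N'$ and party $k$ may move. Then $N''_k<\min(\kappa_k,I_k(N''))\le N'_k$, so the inequality persists after the move.

(b) Let $A\triangleq\{k:N'_k>N_k\}$. For $k\in A$, we have $N_k<\kappa_k$ and so $I_k(N)=N_k$. The additional list entries used by $N'$ number $\sum_{k\in A}(N'_k-N_k)$. It follows that

$$\sum_{k\in A}(I_k(N')-N'_k)\le0 .$$

Each term is nonnegative, and it is positive on $H$. So $A\cap H=\emptyset$.

If $A\ne\emptyset$, consider the first move that takes some count above $N$. It is made by some $k\in A$, which holds a coin at that time. The counts $N''\le N$ just before this move satisfy $N_k=N''_k<I_k(N'')\le I_k(N)=N_k$, a contradiction. $\square$

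In the comparison processes below, coins follow independent paths. Each count $Y$ that we use is a sum of independent variables $Y_s$, one per potential coin. Conditioned on being positive, each $Y_s$ is geometric with mean at most some $g\ge1$. Hence, $\mathbb EY_s^r\le r!\,g^{r-1}\mathbb EY_s$ for all integers $r\ge1$. Bernstein's inequality [5] gives, with probability at least $1-2e^{-L}$,

$$|Y-\mathbb EY|=O\big(\sqrt{gL\,\mathbb EY}+gL\big). \tag{11}$$

We use $O(n)$ counts for each of the $O(\log n)$ coin values with $X/h\le4T$. So with probability at least $1-\delta$, (11) holds for all of them, which we now assume. For counts at party $j$, Lemma 4.3 allows $g=O(1+x_j/\xi)$. For calibrated $h$, this gives

$$h|Y-\mathbb EY|=O(\rho)(h\,\mathbb EY+x_j+\xi),\qquad hn_0G_\sigma(j)=O(\Gamma\rho)(x_j+\xi). \tag{12}$$

### G.2 Upper Bound

Let $Z\triangleq\{k:x_k=d_k\}$. Let each $k\in Z$ spend $\kappa_k$ coins on credit, and move every coin until it reaches $Z$. The resulting counts $N^+$ satisfy the hypothesis of Lemma G.1(a), so $N\le N^+$.

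These coins use the spending probabilities $\sigma^+\triangleq\mathbf 1_{\mathcal N\setminus Z}\le\sigma$. Since $t=(b+\sum_{k\in Z}d_kP_k)G_{\sigma^+}$, we have

$$\mathbb E\,I_j(N^+)\le t_j/h+n_0G_\sigma(j).$$

Outside $Z$, $N_j^+=I_j(N^+)$ and $t_j=x_j$. On $Z$, $N^+_j\le x_j/h+1$. Applying (11) and summing over $j$ gives, for each coin value under consideration,

$$N(\mathcal N)\le2X/h+O(n(n_0+L))<2X/h+T/2. \tag{13}$$

For calibrated $h$, (12) gives

$$hN_j\le x_j+O(\Gamma\rho)(x_j+\xi),\qquad hI_j(N)\le t_j+O(\Gamma\rho)(t_j+\xi). \tag{14}$$

### G.3 Lower Bound

Let $h$ be calibrated, and put $\theta\triangleq\Gamma^2\rho$. Let $H\triangleq D(\xi/4)$ in Case I of Lemma 4.3, and $H\triangleq\{o\}$ in Case II. In both cases, $x_k=d_k$ on $H$, and $d_k>\xi/4$ outside $H$. Let $\sigma^-_k\triangleq0$ on $H$, and $\sigma^-_k\triangleq\min(1,d_k/t_k)$ outside $H$. Then

$$\sigma^-\le\sigma,\qquad t=\Big(b+\sum_{k\in H}d_kP_k\Big)G_{\sigma^-}.$$

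Activate each non-spare initial coin, and each unit of capacity of a party in $H$, independently with probability $1-\theta$. Parties in $H$ spend their active capacity on credit. These coins and the active initial coins move as $\sigma^-$-coins. The spare coins stay in place in Case I, and move until they reach $o$ in Case II. Let $N^-$ be the resulting counts.

The active coins have $(1-\theta)t_j/h$ expected arrivals at $j$ and are spent there $(1-\theta)x_j/h$ times in expectation. We check the hypotheses of Lemma G.1(b).

**Capacities.** They are respected on $H$ by construction. For $j\notin H$, (12) and $d_j>\xi/4$ give

$$hN^-_j\le(1-\theta)d_j+O(\Gamma\rho)d_j\le d_j-h\le h\kappa_j .$$

**Credit in Case I.** For $k\in H$, (3) gives $t_k\ge3\xi/4$. By (12), $hI_k(N^-)>\xi/2>d_k+h\ge hN^-_k$.

**Credit in Case II.** Let $Y_1$ count the active initial coins that end at $o$. Let $Y_2$ count the coins spent by $o$ that end elsewhere. Then

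$$I_o(N^-)-N^-_o\ge n_0+Y_1-Y_2 .$$

We have $\mathbb E(Y_1-Y_2)=(1-\theta)(t_o-d_o)/h\ge0$ and $\mathbb EY_1\le B/h=O(L/\rho^2)$. By (11) with $g=1$, $Y_1-Y_2\ge-O(L/\rho)>-n_0$.

Therefore, $N\ge N^-$. Combining this with (12) and (14), and using $\theta=\epsilon/\Gamma$, we obtain

$$|hN_j-x_j|=O(\epsilon/\Gamma)(x_j+\xi),\qquad|hI_j(N)-t_j|=O(\epsilon/\Gamma)(t_j+\xi). \tag{15}$$

### G.4 Output and Cost

By (13), the algorithm does not stop while $X/h\le T/4$. By (15), it stops at the latest when $X/h\in[2T,4T)$. So its last round is calibrated.

The bound on $\hat x$ follows from (15), because either $|\hat x_j-hN_j|\le h$ or $\hat x_j=x_j$. Since $S=I(N)-N$ and $t-x=p+b$, (15) also gives

$$|hS_j-(p_j+b_j)|=O(\epsilon/\Gamma)(t_j+\xi).$$

The total number of coins is $S(\mathcal N)$. By (11), $|hS(\mathcal N)-B|=O(\Gamma\rho)(B+\xi)$, which is $O(\Gamma\rho)(hS(\mathcal N)+\xi)$. So replacing $hS_j$ by $BS_j/S(\mathcal N)$ adds an error of $O(\Gamma\rho)(hS_j+\xi)$. Since $t_j=b_j+p_j+x_j\le|p_j|+2x_j$, the bound on $\hat p$ follows for large $\Gamma$.

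The conditions $0\le\hat x\le d$, $\hat p(\mathcal N)=0$, and $\hat p\ge-b$ hold by construction. A party that ends with a coin has $N_i=\kappa_i$, and at least one party ends with a coin. This gives the other two exact conditions.

Finally, there are $O(\log n)$ rounds, each has at most $9T$ moves by (13), and each move takes $O(\log n)$ evaluations. Aborting beyond this total makes the bound on evaluations hold on every run. $\square$

## H Proof of Theorem 5.2

Let $v(\mathcal C)=0$ for $|\mathcal C|<k$, and $v(\mathcal C)=1$ for $|\mathcal C|>k$. Under the law $\mu_0$, the values of the $k$-sets are independent fair bits. The law $\mu_j$ is the same, except that $k$-sets containing $j$ have mean $1/2+20\epsilon$. Every realization is monotone and has $d=\mathbf 1$. Averaging over $k$-sets, we have for $i\neq l$

$$(n-1)P_{il}=1+\operatorname{avg}\{v(\mathcal C):i,l\in\mathcal C\}-\operatorname{avg}\{v(\mathcal C):i\in\mathcal C,\ l\notin\mathcal C\}.$$

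Each average has at least $\binom{n-2}{k-2}$ terms. By Hoeffding's inequality, under each law, all averages are within $\epsilon$ of their means with probability at least $0.99$. Assume this event.

Since $b=0$, we have $x=xP$ and $\max_ix_i=1$. So

$$x_l=a_l\,\frac{x(\mathcal N)-x_l}{n-1},$$

where $a_l$ is a weighted average of the numbers $(n-1)P_{il}$, $i\ne l$.

- Under $\mu_0$, every $a_l$ lies in $[1-2\epsilon,1+2\epsilon]$. Comparing the smallest gain with the largest gives $\min_lx_l\ge1-4\epsilon$.
- Under $\mu_j$, $a_j\ge1+18\epsilon$. Hence, $\min_lx_l\le x_j/a_j\le1-9\epsilon$.

Testing whether $\min_l\hat x_l>1-6.5\epsilon$ therefore distinguishes $\mu_0$ from every $\mu_j$, with error probability at most $0.35$ under each law.

Suppose the algorithm makes at most $s$ evaluations. For some $j$, the expected number of queried $k$-sets containing $j$ under $\mu_0$ is at most $sk/n$. By the chain rule, the Kullback–Leibler divergence between the transcripts under $\mu_0$ and $\mu_j$ is $O(sk\epsilon^2/n)$. Their total variation distance is at least $0.3$, so Pinsker's inequality gives $s=\Omega(n/(k\epsilon^2))$. $\square$
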